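\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tra}{\intercal}
\newcommand{\ms}{\mathrm{MSPSA}}

\begin{document}
\title{A SHORT PROOF OF THE OPTIMAL REGRET ORDER FOR MARKOV JUMP AFFINE MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of learning to control an unknown Markov jump affine model is revisited. Baltaoglu, Tong, and Zhao proved that their MSPSA policy has regret of the order of the square root of the horizon, and that no policy does better, for (i) quadratic regulation and (ii) revenue maximization. A short, self-contained proof of this result is given under the same assumptions, with one argument for both objectives. The upper bound is a telescoping sum. The lower bound follows from an exact gradient identity for a rank-one perturbation, together with the inequalities of Jensen and Cauchy--Schwarz. The same argument gives the trade-off between input error and estimation error, and the almost sure and mean square convergence of MSPSA.
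\end{abstract}

\begin{IEEEkeywords}
Online learning, stochastic approximation, Markov jump models, minimax regret, two-point lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{e} study a decision maker who chooses inputs to a noisy affine system whose unknown coefficients switch with the state of a Markov chain. Performance over $T$ periods is measured by the regret, the expected cost paid in excess of what is achievable when the model is known. A standard example is a seller who sets prices against a demand curve that depends on the weather.

Inputs close to the optimum are cheap, but they say little about the slope of the system, and the slope is needed to locate the optimum. Baltaoglu, Tong, and Zhao \cite{BTZ} proved that this conflict makes the best worst-case regret $\Theta(\sqrt T)$, and that their Markovian simultaneous perturbation stochastic approximation (MSPSA) policy attains it. Our goal is a simpler proof of that theorem.

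\subsection{Related Work}

The only earlier proof of the full theorem that we know is the one in \cite{BTZ}. Its upper bound unrolls the error recursion of Spall's method \cite{Spall} and estimates the resulting sums of products. Its convergence proof uses the Robbins--Siegmund theorem \cite{RS} and treats recurrent and transient states separately. Its lower bound, following Keskin and Zeevi \cite{KZ}, applies the multivariate van Trees inequality \cite{GL} to an enlarged observation model. This takes a smooth prior, a Fisher information matrix, and, for each objective, the Jacobian of the optimal input and a proof that a certain prior average is nonzero.

Without jumps, Broadie, Cicek, and Zeevi \cite{BCZ} bound the error of the Kiefer--Wolfowitz method by induction, and Hong, Li, and Luo \cite{HLL} obtain $O(\sqrt T)$ pricing regret for it. Our upper bound borrows three known devices: weighting a recursion so that it telescopes, as in \cite{LSB}; adding a summable tail to obtain a supermartingale, as in \cite{RS}; and generating a Markov chain from one independent list per state, as in Billingsley \cite{Bil}.

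Our lower bound is an instance of Le Cam's two-point method. Its closest precedent is the ``uninformative price'' of Broder and Rusmevichientong \cite{BR}, who use a particular scalar family of demand curves that cross at an optimal price. Shamir \cite{Shamir} exploits the same effect for quadratic bandits, where only the cost is observed. Perturbations invisible under optimal control are central in adaptive linear quadratic control \cite{SF,ZS,Liu1}, including the memoryless case \cite{ZS}. In infinitesimal form, perturbations that pivot about the optimal input are already present in the van Trees weight matrices of \cite{KZ,BTZ}. Recent two-point arguments include that of Gradina \cite[Prop.~2]{Gradina} for a scalar model, and that of Liu \cite[Sec.~6]{Liu2}, who chooses the separation from the regret, as we do from the input error. The way we combine the triangle and Cauchy--Schwarz inequalities is familiar from risk inequalities in statistics \cite{BL,DS}. Our Jensen step comes from the proof of the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy}.

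\subsection{Summary of Results}

We prove Theorems 1--7 and Corollary 1 of \cite{BTZ}, with the same numbering. The policy, its step-size condition, and the moment assumptions are unchanged. The results are theirs; our contribution is the proof, which is simpler in three respects.

First, we tilt each affine map about the optimal input, in the direction of the gradient of the loss with respect to the output. The gradient of the cost then changes by an exact sum of squares; see (\ref{eq:key}). This single line covers both objectives, all dimensions, and any number of states. It needs neither a specially chosen model, as in \cite{BR,Shamir}, nor a derivative of the optimizer, as in \cite{BTZ,KZ,SF,Liu1}.

Second, the whole sequence of estimates is treated as one vector, and the trade-off follows from the triangle inequality; see (\ref{eq:cs}). There is no prior, no reduction to testing, and no appeal to an inequality between divergences.

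Third, MSPSA is viewed as an interleaving of $K$ ordinary stochastic approximation runs. This removes random counters and the classification of states from the analysis, and each run is handled by one telescoping sum.

Beyond elementary inequalities and bounded convergence, the only result we invoke is Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit \cite[Ch.~11]{Wil}.

\section{Problem Formulation}

A model consists of a transition matrix $P=[p_{i,j}]$ on $\{1,\dots,K\}$, zero-mean noise laws $f_1,\dots,f_K$ on $\R^m$, and parameters $\theta=\{(A_j,b_j)\}_{j=1}^K$, where $b_j\in\R^m$ and $A_j\in\R^{m\times n}$ has full column rank. In period $t$, a policy $\mu$ chooses $x_t\in\R^n$ as a measurable function of
\[
I_{t-1}=(U,s_0,s_1,y_1,\dots,s_{t-1},y_{t-1}).
\]
The random seed $U$ and the initial state $s_0$ are independent, and their laws do not depend on the model. Given $I_{t-1}$, the state $s_t$ is drawn from row $s_{t-1}$ of $P$, the noise $w_t$ is then drawn from $f_{s_t}$, and the output is
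\[
y_t=A_{s_t}x_t+b_{s_t}+w_t .
\]

The loss is $\ell(x,y)=\|y-y^*\|^2$ for quadratic regulation with target $y^*$. For revenue maximization it is $\ell(x,y)=-x^\tra y$; in that case $m=n$ and each $A_j$ is negative definite, though not necessarily symmetric. Norms are Euclidean. The stage cost after state $i$ is
\[
\cJ(i,x)=\sum_j p_{i,j}\int \ell(x,A_jx+b_j+w)\,f_j(dw),
\]
and its minimizer is the optimal input $x_i^*$.

As in \cite{BTZ}, the class $\cM$ of admissible models is defined by three conditions. The parameter $\theta$ lies in a compact set $\Theta$, so that $\|A_j\|\le\bar\sigma$ and $\|b_j\|\le\bar b$. Every $x_i^*$ lies in a known compact convex set $\Pi$. Each noise coordinate has second moment at most $\sigma_w^2>0$ and, for regulation, fourth moment at most $\sigma_w^4$.

Let $\hat x_t$ be any estimate of $x^*_{s_{t-1}}$ computed from $I_{t-1}$. The regret and the cumulative input error in a given model are
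\begin{align*}
\cR_T^\mu&=\E\sum_{t=1}^T\big(\cJ(s_{t-1},x_t)-\cJ(s_{t-1},x^*_{s_{t-1}})\big),\\
\cE_T^\mu&=\E\sum_{t=1}^T\|x_t-x^*_{s_{t-1}}\|^2 .
\end{align*}
Their suprema over $\cM$ are $\bar\cR_T^\mu$ and $\bar\cE_T^\mu$. The worst-case estimation error $\hat\cE_T^\mu$ is defined like $\bar\cE_T^\mu$, with $\hat x_t$ in place of $x_t$ in the sum.

A lower bound needs some uncertainty about $\theta$. For the lower bounds only, we assume that $\cM$ contains a subclass $\cM_0$ of the following form:
\[
\theta\in\cB,\qquad p_{i,j}=1/K,\qquad f_j=N(0,\sigma^2 I),
\]
where $\cB\subseteq\Theta$ is a closed ball of positive radius and $\sigma=\sigma_w/2$. The ball may have any center and be arbitrarily small. The proofs of Theorems 3 and 7 in \cite{BTZ} take $\Theta$ to be a full-dimensional rectangle of parameters that are admissible under uniform transitions, and every such rectangle contains such a ball. In $\cM_0$, the stage cost and the optimal input do not depend on $i$, so we drop that index there.

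Constants may depend on the class of models, including $K,m,n$. In the upper bounds they may also depend on the tuning of MSPSA. They never depend on $T$.

\section{Online Learning for Quadratic Regulation}

We first record three facts about the loss. The rest of this section and the Appendix use no other property of it, so they will apply to revenue maximization as well.

\subsection{Optimal Input and Regret}

\emph{(F1)} The cost $\cJ(i,x)$ equals $\sum_jp_{i,j}\ell(x,A_jx+b_j)$ plus a term free of $x$, and
\begin{equation}\label{eq:quad}
\cJ(i,x)-\cJ(i,x_i^*)=(x-x_i^*)^\tra H_i(x-x_i^*),
\end{equation}
where $H_i$ is symmetric and $0\prec H_i\preceq\Lambda I$ for a constant $\Lambda$.

This follows by expanding the square, with $H_i=\sum_jp_{i,j}A_j^\tra A_j$ and $\Lambda=\bar\sigma^2$.

\emph{(F2)} For each $r>0$ there is a constant $M$ such that $\int\ell(x,A_jx+b_j+w)^2f_j(dw)\le M$ for all $\|x\|\le r$, all $j$, and all models in $\cM$.

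Here one can take $M=8(\bar\sigma r+\bar b+\|y^*\|)^4+8m^2\sigma_w^4$.

\emph{(F3)} For some model in $\cM_0$ with $\theta$ interior to $\cB$, the vectors
\[
g_j=\nabla_y\ell(x^*,A_jx^*+b_j),\qquad j=1,\dots,K,
\]
are not all zero.

This fact is used only for lower bounds, and it holds whenever $Km>n$. Fix the matrices $A_j$ at their values at the center of $\cB$. Since $g_j=2(A_jx^*+b_j-y^*)$, all the $g_j$ can vanish only if $(b_1,\dots,b_K)$ belongs to
\[
\{(y^*-A_1x,\dots,y^*-A_Kx):x\in\R^n\}.
\]
This affine subspace has dimension $n<Km$, so it contains no open ball of $\R^{Km}$.

\subsection{The MSPSA Policy}

MSPSA \cite{BTZ} keeps an estimate for each state $i$, starting from a fixed $\hat x_{i,1}\in\Pi$. Its gains are
\[
a_{i,k}=\frac{\gamma_i}{N_i+k},\qquad c_{i,k}=\frac{\gamma_i'}{(N_i'+k)^{1/4}},
\]
with $\gamma_i,\gamma_i'>0$ and integers $N_i,N_i'\ge0$. The seed supplies independent vectors $\Delta_{i,k}\in\R^n$. Their entries are i.i.d., symmetric about zero, bounded in absolute value by $\xi_1$, and have inverse second moment at most $\xi_2$. Let $\bar\Delta_{i,k}$ be the entrywise reciprocal of $\Delta_{i,k}$.

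After visits $2k-1$ and $2k$ to state $i$, the policy applies
\[
u_{i,2k-1}=\hat x_{i,k}+c_{i,k}\Delta_{i,k},\quad
u_{i,2k}=\hat x_{i,k}-c_{i,k}\Delta_{i,k},
\]
respectively, and records the realized losses $d^+_{i,k}$ and $d^-_{i,k}$. It then sets
\begin{equation}\label{eq:update}
\begin{aligned}
q_{i,k}&=(d^+_{i,k}-d^-_{i,k})\,\bar\Delta_{i,k}/c_{i,k},\\
\hat x_{i,k+1}&=(\hat x_{i,k}-a_{i,k}q_{i,k})_\Pi ,
\end{aligned}
\end{equation}
where $(\cdot)_\Pi$ is the Euclidean projection onto $\Pi$.

\subsection{Regret and Convergence of MSPSA}

For each state $i$, draw in advance an infinite list of i.i.d.\ pairs $(j,w)$, with $j$ from row $i$ of $P$ and then $w$ from $f_j$. The lists are independent of one another and of $(U,s_0)$. After the $l$th visit to $i$, read the next state and noise from entry $l$ of list $i$. The past determines which entry is read, and that entry has not been read before, so the process has the law specified in Section II.

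Recursion (\ref{eq:update}) for state $i$ uses only list $i$ and the vectors $\Delta_{i,k}$. Running it through the whole list defines $\hat x_{i,k}$ and $u_{i,l}$ for all $k$ and $l$, however often the chain visits $i$. Let $l_t$ be the number of occurrences of $s_{t-1}$ among $s_0,\dots,s_{t-1}$. Then
\begin{equation}\label{eq:inter}
\begin{gathered}
x_t=u_{s_{t-1},l_t},\qquad l_t\le t,\\
\text{and the pairs }(s_{t-1},l_t),\ t\ge1,\text{ are distinct.}
\end{gathered}
\end{equation}
With $V_{i,k}=\|\hat x_{i,k}-x_i^*\|^2$ and $k=\lceil l/2\rceil$, we also have
\begin{equation}\label{eq:probe}
\|u_{i,l}-x_i^*\|^2\le 2V_{i,k}+2n(\xi_1\gamma_i')^2/\sqrt k .
\end{equation}
It therefore suffices to study one run.

\begin{lemma}\label{lem}
For every model in $\cM$ and every $\gamma_i>0$, $V_{i,k}\to0$ almost surely. If moreover
\begin{equation}\label{eq:gain}
\gamma_i\ge 1/(8\lambda_{\min}(H_i)),
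\end{equation}
then $\E V_{i,k}\le C_i/\sqrt k$ for all $k\ge1$, where $C_i$ does not depend on the model.
\end{lemma}
\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:up}
There is a constant $C$ such that, for all $T\ge1$ and every model in $\cM$ that satisfies (\ref{eq:gain}) for all $i$,
\[
\cE_T^\ms\le C\sqrt T,\qquad \cR_T^\ms\le\Lambda C\sqrt T .
\]
In particular, if (\ref{eq:gain}) holds throughout $\cM$, the same bounds hold for $\bar\cE_T^\ms$ and $\bar\cR_T^\ms$.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:inter}), on every sample path,
\[
\sum_{t=1}^T\|x_t-x^*_{s_{t-1}}\|^2\le\sum_{i=1}^K\sum_{l=1}^T\|u_{i,l}-x_i^*\|^2 .
\]
Take expectations and use (\ref{eq:probe}), Lemma~\ref{lem}, and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$. This gives the first bound with $C=8\sum_i(C_i+n(\xi_1\gamma_i')^2)$.\footnote{This constant is a sum over the states, whereas the proof in \cite{BTZ} reports $\sqrt K$ times a maximum. The theorems of \cite{BTZ} fix $K$ and do not specify their constants.} The second follows from (\ref{eq:quad}).
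\end{IEEEproof}

Convergence does not require (\ref{eq:gain}).

\begin{theorem}\label{thm:conv}
For every model in $\cM$ and any $\gamma_1,\dots,\gamma_K>0$, the inputs of MSPSA satisfy $\|x_t-x^*_{s_{t-1}}\|\to0$ almost surely and in mean square.
\end{theorem}
\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\subsection{A Lower Bound for All Policies}

The next theorem says that input error and estimation error cannot both be small. Since $m\ge n$, its hypothesis holds for every $K>1$.

\begin{theorem}\label{thm:trade}
Let $Km>n$. There is a constant $C>0$ such that, for every policy $\mu$, every sequence of estimates, and all $T\ge1$,
\begin{equation}\label{eq:trade}
\hat\cE_T^\mu\,\bar\cE_T^\mu\ge CT .
\end{equation}
This holds even if both suprema are restricted to $\cM_0$.
\end{theorem}
\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:low}
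Let $Km>n$. There are constants $C',C''>0$ such that, for every policy $\mu$ and all $T\ge1$,
\begin{equation}\label{eq:low}
\bar\cE_T^\mu\ge C'\sqrt T,\qquad\bar\cR_T^\mu\ge C''\sqrt T .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:trade} with $\hat x_t=x_t$ gives $\sup_{\cM_0}\cE_T^\mu\ge\sqrt{CT}$. On the compact ball $\cB$, the continuous positive function $\lambda_{\min}(H)$ has a minimum $\lambda_0>0$. By (\ref{eq:quad}), $\cR_T^\mu\ge\lambda_0\cE_T^\mu$ throughout $\cM_0$.
\end{IEEEproof}

\begin{corollary}
Inequalities (\ref{eq:trade}) and (\ref{eq:low}) hold for a single state when $m>n$.
\end{corollary}

The only excluded case is $K=1$ with $m=n$. There the mean output can match the target exactly, so $g_1=0$ and (F3) fails. This agrees with the logarithmic regret obtained by Lai \cite{Lai}.

\section{Online Learning for Revenue Maximization}

For this objective we only have to check (F1)--(F3).

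\subsection{Optimal Input and Regret}

Since $\cJ(i,x)=-\sum_jp_{i,j}x^\tra(A_jx+b_j)$, (F1) holds with $\Lambda=\bar\sigma$ and
\[
H_i=-\frac12\sum_jp_{i,j}(A_j+A_j^\tra),\qquad 2H_ix_i^*=\sum_jp_{i,j}b_j .
\]
Since $(x^\tra y)^2\le\|x\|^2\|y\|^2$, (F2) holds with $M=r^2((\bar\sigma r+\bar b)^2+n\sigma_w^2)$, using second moments only. Finally, $g_j=-x^*$, which vanishes in $\cM_0$ only if $\sum_jb_j=0$. This equation cannot hold throughout the interior of $\cB$, so (F3) holds for every $K\ge1$.

\subsection{MSPSA Performance and the Lower Bound}

The policy is again (\ref{eq:update}), with realized losses $-x_t^\tra y_t$. The proofs of Lemma~\ref{lem} and Theorems~\ref{thm:up}--\ref{thm:low} now apply word for word, because the hypothesis $Km>n$ served only to supply (F3). They give the following results.

\begin{theorem}
For revenue maximization, the bounds of Theorem~\ref{thm:up} hold under (\ref{eq:gain}), with $H_i=-\sum_jp_{i,j}(A_j+A_j^\tra)/2$.
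\end{theorem}

\begin{theorem}
For revenue maximization, every model in $\cM$, and any $\gamma_1,\dots,\gamma_K>0$, the inputs of MSPSA satisfy $\|x_t-x^*_{s_{t-1}}\|\to0$ almost surely and in mean square.
\end{theorem}

\begin{theorem}
For revenue maximization and any $K\ge1$, there are constants $C,C',C''>0$ such that (\ref{eq:trade}) and (\ref{eq:low}) hold for every policy, every sequence of estimates, and all $T\ge1$.
\end{theorem}

\section{Conclusion}

The $\Theta(\sqrt T)$ theorem of Baltaoglu, Tong, and Zhao rests on three facts. The stage cost is a positive definite quadratic, the realized loss has a bounded second moment, and for some model the loss is sensitive to the output at the optimal input. The first two make the error of each MSPSA run telescope. The third provides a perturbation that moves the optimal input and yet cannot be detected by applying that input.

\appendix

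\section*{Proof of Lemma~\ref{lem}}

Fix $i$ and omit it from subscripts. Let $\cF_k$ be generated by $\Delta_1,\dots,\Delta_{k-1}$ and the first $2k-2$ entries of list $i$. Then $z_k=\hat x_k-x^*$ is $\cF_k$-measurable. All inputs have norm at most $r=\max_{x\in\Pi}\|x\|+\gamma'\sqrt n\,\xi_1$; take $M$ from (F2) for this $r$.

Given $\cF_k$ and $\Delta_k$, the losses $d_k^\pm$ have second moments at most $M$ and means $\cJ(i,\hat x_k\pm c_k\Delta_k)$. By (\ref{eq:quad}), these means differ by $4c_k\Delta_k^\tra Hz_k$. The entries of $\Delta_k$ are independent and centered, so $\E(\bar\Delta_k\Delta_k^\tra)=I$. Hence
\[
\E(q_k\mid\cF_k)=4Hz_k,\qquad\E(\|q_k\|^2\mid\cF_k)\le\frac{4Mn\xi_2}{c_k^2}.
\]
Since $x^*\in\Pi$ and $\Pi$ is convex, $V_{k+1}\le\|z_k-a_kq_k\|^2$. Expand the square and use $N'+k\le(N'+1)k$ and $N+k\ge k$ to get
\begin{equation}\label{eq:rec}
\E(V_{k+1}\mid\cF_k)\le\Big(1-\frac{\alpha}{N+k}\Big)V_k+\frac{B}{(N+k)\sqrt k},
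\end{equation}
where $\alpha=8\gamma\lambda_{\min}(H)>0$ and $B=4Mn\xi_2(\gamma/\gamma')^2\sqrt{N'+1}$.

\emph{Convergence.} Put $S_k=V_k+B\sum_{l\ge k}l^{-3/2}$. By (\ref{eq:rec}),
\[
\E(S_{k+1}\mid\cF_k)\le S_k-\alpha V_k/(N+k).
\]
Thus $S_k$ is a nonnegative supermartingale, and $V_k$ converges almost surely. Taking expectations and summing gives $\E\sum_kV_k/(N+k)\le S_1/\alpha<\infty$. The harmonic series diverges, so the limit is zero almost surely.

\emph{Rate.} Condition (\ref{eq:gain}) says that $\alpha\ge1$. Multiplying (\ref{eq:rec}) by $N+k$ then gives
\[
(N+k)\,\E V_{k+1}\le(N+k-1)\,\E V_k+B/\sqrt k .
\]
This telescopes to $(N+k)\E V_{k+1}\le ND^2+2B\sqrt k$, where $D$ is the diameter of $\Pi$. Together with $V_1\le D^2$, it proves the claim with $C_i=D^2+2(ND^2+2B)$. \hfill\IEEEQED

\section*{Proof of Theorem~\ref{thm:conv}}

By Lemma~\ref{lem} and (\ref{eq:probe}), almost surely $u_{i,l}\to x_i^*$ for each of the $K$ states. On this event, for every $\rho>0$, only finitely many pairs $(i,l)$ satisfy $\|u_{i,l}-x_i^*\|>\rho$. By (\ref{eq:inter}), each pair is used at most once, so $\|x_t-x^*_{s_{t-1}}\|\to0$. The errors are uniformly bounded, so they also converge in mean square. \hfill\IEEEQED

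\section*{Proof of Theorem~\ref{thm:trade}}

\emph{The perturbation.} Take $\theta^0=\{(A_j,b_j)\}$ and the vectors $g_j$ from (F3). Let $x^0$ be the optimal input of $\theta^0$, let $G=K^{-1}\sum_j\|g_j\|^2>0$, and fix a unit vector $v\in\R^n$. Let $\theta^\epsilon$ be the parameter whose $j$th affine map is
\begin{equation}\label{eq:tilt}
x\mapsto A_jx+b_j+\epsilon\,g_jv^\tra(x-x^0).
\end{equation}
Fix $\delta>0$ such that $\theta^\epsilon\in\cB$ for $0\le\epsilon\le\delta$. Write $\cJ^\epsilon$, $H^\epsilon$, $x^\epsilon$, and $\E_\epsilon$ for the stage cost, its matrix, the optimal input, and the expectation in the corresponding model of $\cM_0$.

At $x^0$, the map (\ref{eq:tilt}) keeps its value, and its Jacobian gains $\epsilon g_jv^\tra$. Since $\nabla\cJ^0(x^0)=0$, (F1) and the chain rule give
\begin{equation}\label{eq:key}
\nabla\cJ^\epsilon(x^0)=\frac1K\sum_j(\epsilon g_jv^\tra)^\tra g_j=\epsilon Gv .
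\end{equation}
By (\ref{eq:quad}), the left side is $2H^\epsilon(x^0-x^\epsilon)$. With $\kappa=G/(4\Lambda)$, it follows that
\begin{equation}\label{eq:sep}
\|x^\epsilon-x^0\|\ge2\kappa\epsilon\qquad(0\le\epsilon\le\delta).
\end{equation}

\emph{The size of the perturbation.} Fix the policy, the estimates, and $T$. Let $\bar\cE$ and $\hat\cE$ be the two suprema over $\cM_0$. The input $x_1$ has the same law under $\theta^0$ and $\theta^\delta$, and (\ref{eq:sep}) gives $\|x_1-x^0\|^2+\|x_1-x^\delta\|^2\ge2\eta$, where $\eta=\kappa^2\delta^2$. So $\bar\cE\ge\eta$, and likewise $\hat\cE\ge\eta$. We may therefore assume that both are finite, and choose
\[
\epsilon=\delta\sqrt{\eta/\bar\cE}\le\delta .
\]

\emph{The likelihood ratio.} Under $\theta^0$ and $\theta^\epsilon$, the inputs are the same functions of the history, and the seed and the state transitions have the same laws. Only the conditional means of the Gaussian outputs differ, by $h_t=\epsilon g_{s_t}v^\tra(x_t-x^0)$. So the law of $I_T$ under $\theta^\epsilon$ has a density $L$ with respect to its law under $\theta^0$, given by
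\[
\log L=\frac1{2\sigma^2}\sum_{t=1}^T\big(\|w_t\|^2-\|w_t-h_t\|^2\big),
\]
where $w_t=y_t-A_{s_t}x_t-b_{s_t}$. Under $\theta^0$, the variables $x_t$, $s_t$, $w_t$ are independent, $s_t$ is uniform, $w_t$ is centered, and $x_t$ is square integrable. Therefore
\[
\E_0\log L=-\frac1{2\sigma^2}\sum_{t=1}^T\E_0\|h_t\|^2\ge-\frac{\epsilon^2G\bar\cE}{2\sigma^2}=-\beta,
\]
where $\beta=\delta^2\eta G/(2\sigma^2)$. By Jensen's inequality, $\E_0\sqrt L\ge e^{-\beta/2}$.

\emph{The triangle inequality.} Let $Z_\epsilon=(\sum_{t=1}^T\|\hat x_t-x^\epsilon\|^2)^{1/2}$, and define $Z_0$ in the same way from $x^0$. By (\ref{eq:sep}) and the triangle inequality in $\R^{nT}$, we have $2\kappa\epsilon\sqrt T\le Z_0+Z_\epsilon$. Multiply by $\sqrt L$, take $\E_0$, and apply the Cauchy--Schwarz inequality to each term:
\begin{align}
2\kappa\epsilon\sqrt T\,e^{-\beta/2}
&\le\sqrt{\E_0L\cdot\E_0Z_0^2}+\sqrt{\E_0(LZ_\epsilon^2)}\notag\\
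&=\sqrt{\E_0Z_0^2}+\sqrt{\E_\epsilon Z_\epsilon^2}\le2\sqrt{\hat\cE}.\label{eq:cs}
\end{align}
Since $\kappa^2\epsilon^2=\eta^2/\bar\cE$, squaring gives $\hat\cE\,\bar\cE\ge\eta^2e^{-\beta}\,T$. The constants $\eta$ and $\beta$ do not depend on the policy, the estimates, or $T$. \hfill\IEEEQED

\end{document}
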